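# Perturb First, Sketch Last: A Short Analysis of Distributed Join Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Cormode and Garofalakis (VLDB 2005) states that a coordinator can estimate a join size from predicted sketches, provided that each remote site passes a local test. We give a short proof for their median estimator when the predicted frequency vectors do not depend on the hash functions. The proof examines at most one site and uses at most two sketch estimates. It lowers the failure probability from $2(k_1+k_2)\delta$ to $2\delta$, where $k_i$ sites observe stream $i$. The same three-line lemma yields the error bound for arbitrary predictions if sketches are compared in the Euclidean norm, or if the test is applied to every sketch row. Some such qualification is necessary: with the median test and Fast-AGMS sketches, the original protocol can violate the bound on a stream fixed in advance. All guarantees concern one fixed time and non-negative local frequencies.

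## 1 Introduction

Suppose that two update streams are spread over many sites, and that a coordinator must know the size of their join. In the scheme of Cormode and Garofalakis [8], each site shares with the coordinator a *prediction* of its local sketch, and stays silent while the true sketch is close to that prediction. Their Theorem 3.1 turns these local tests into a global guarantee. With sketch error $\epsilon$ and local tolerance $\theta$, the coordinator's error is at most
$$g(\epsilon,\theta)=\epsilon+(1+\epsilon)^2\big((1+\theta)^2-1\big)$$
times the product of the stream norms, with probability at least $1-2(k_1+k_2)\delta$.

Two points need care. First, the "inner product" of sketches in [8] is a median over rows. It is not bilinear, and its "norm" does not satisfy the triangle inequality. Second, the statement does not say whether predictions may depend on the hash functions. In the protocol they do, because the hash functions determine when a site speaks. We treat both points explicitly.

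**Prior Work.** The sketches come from Alon et al. [2, 3]; the fast variant in [8] has the structure of CountSketch [5]. Proofs are omitted from [8], and the closest earlier work is its journal version [9]. The argument there, which we describe from memory, expands the product of the predicted sketches, bounds the terms by the triangle and Cauchy–Schwarz inequalities in sketch space, and requires accurate sketches at all sites. Those two inequalities, and the use of non-negativity, are ingredients we take from it. Garofalakis et al. [10] monitor sketch estimates with a different, geometric protocol.

Inputs that react to an algorithm's outputs are known to defeat sketches [4, 6] and a distributed counting protocol [7]. Our counterexample resembles the attack in [6], in that borderline inputs select biased noise. Our stream is fixed, however, and the protocol itself does the selecting.

**Our Contributions.** Throughout, the time is fixed and local frequencies are non-negative.

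- **A Short Proof for the Median Estimator.** For predictions independent of the hash functions, we do all the geometry before sketching (Theorem 3.2). If one prediction is far off, that one site fails its test with high probability. Otherwise the predicted join is already close to the true join, and one sketch estimate finishes the proof. This removes the union bound over sites and all reasoning about the geometry of sketches.

- **Arbitrary Predictions.** The same lemma proves the theorem for any predictions when the sketch product is Euclidean (Theorem 3.3). It also covers the median estimator when sites test every row (Theorem 4.1).

- **The Limit of the Statement.** If the theorem is read as allowing both the median test and hash-dependent predictions, we do not prove it, because it is false. It fails even for the static prediction model of [8] with Fast-AGMS sketches (Theorem 5.1).

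## 2 Preliminaries

**System Architecture.** Stream $i\in\{1,2\}$ is observed at $k_i$ sites. The updates are fixed in advance, and we consider one fixed time. Site $j$ holds a multiset with frequency vector $f_{i,j}\in\mathbb R^U$, and $f_i=\sum_j f_{i,j}$. Deletions are allowed, but counts are non-negative. Hence $f_{i,j}\cdot f_{i,j'}\ge0$, and
$$\sum_j\|f_{i,j}\|^2\le\|f_i\|^2. \tag{1}$$

**Randomized Stream Sketching.** A sketch is a linear map $\mathtt{sk}(x)=(S_1x,\dots,S_dx)$, where $d$ is odd and the *rows* $S_l:\mathbb R^U\to\mathbb R^b$ are independent random linear maps. For arrays $A,B$ of this shape, put
$$\langle A,B\rangle=\operatorname*{median}_{l} A_l\cdot B_l,\qquad |A|=\langle A,A\rangle^{1/2}.$$
We reserve $x\cdot y$ and $\|x\|$ for the Euclidean operations. A sketch is *$(\eta,\delta)$-accurate* if, for every fixed $x$ and $y$,
$$\Pr\big[\,|\langle \mathtt{sk}(x),\mathtt{sk}(y)\rangle-x\cdot y|>\eta\|x\|\|y\|\,\big]\le\delta. \tag{2}$$

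Let $e_v$ be the unit vector of element $v$. In an *AGMS* row, $Se_v=b^{-1/2}(\xi_1[v],\dots,\xi_b[v])$, for independent families $\xi_1,\dots,\xi_b$ of four-wise independent signs. In a *Fast-AGMS* row, $Se_v$ has a single nonzero entry, a four-wise independent sign, in a bucket chosen by an independent pairwise-independent hash function. We include the standard analysis for completeness.

**Fact 2.1** ([2, 3, 5, 8]). *For a row of either type, $Sx\cdot Sy$ has mean $x\cdot y$ and variance at most $2\|x\|^2\|y\|^2/b$. The sketch is $(\eta,\delta)$-accurate if $b\ge40/\eta^2$ and $d\ge8\ln(1/\delta)$.*

*Proof.* Put $Z_{uv}=Se_u\cdot Se_v$. Then $Z_{uu}=1$, and the $Z_{uv}$ with $u<v$ are uncorrelated, with mean $0$ and variance $1/b$. The identity $Sx\cdot Sy-x\cdot y=\sum_{u<v}(x_uy_v+x_vy_u)Z_{uv}$ gives the first claim. By Chebyshev's inequality, a row errs by more than $\eta\|x\|\|y\|$ with probability at most $1/20$. By Hoeffding's inequality, if rows are bad independently with probability at most $1/4$, then a majority are bad with probability at most $e^{-d/8}$. ∎

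**Problem Formulation.** Let $0<\epsilon\le1$ and $\theta>0$. Site $j$ has a predicted sketch $P_{i,j}$, and its *test* is
$$|\mathtt{sk}(f_{i,j})-P_{i,j}|\le\frac{\theta}{\sqrt{k_i}}\,|\mathtt{sk}(f_{i,j})|. \tag{$*$}$$
The coordinator answers $\langle\hat s_1,\hat s_2\rangle$, where $\hat s_i=\sum_jP_{i,j}$. We say that *tracking fails* if every site passes its test and yet
$$|\langle\hat s_1,\hat s_2\rangle-f_1\cdot f_2|>g_0\|f_1\|\|f_2\|,\qquad g_0=(1+\epsilon)(1+\theta)^2-1.$$
Note that $g_0=\epsilon+(1+\epsilon)((1+\theta)^2-1)\le g(\epsilon,\theta)$. To obtain Theorem 3.1 of [8], it therefore suffices to bound the probability of failure by $2(k_1+k_2)\delta$, using $O(\epsilon^{-2}\log(1/\delta))$ counters.

## 3 Our Analysis

### 3.1 The Basic Tracking Bound

The only geometry we need is that small local perturbations move a join by a small amount.

**Lemma 3.1.** *For $i=1,2$, let $x_i=\sum_jx_{i,j}$ and $y_i=\sum_jy_{i,j}$ be sums of $k_i$ Euclidean vectors. Let $r,F_i\ge0$ satisfy $\|x_i\|\le F_i$, $\sum_j\|x_{i,j}\|^2\le F_i^2$, and $\|y_{i,j}-x_{i,j}\|\le r\|x_{i,j}\|/\sqrt{k_i}$ for all $j$. Then*
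$$\|y_i\|\le(1+r)F_i,\qquad |y_1\cdot y_2-x_1\cdot x_2|\le\big((1+r)^2-1\big)F_1F_2.$$

*Proof.* By the triangle and Cauchy–Schwarz inequalities, $\|y_i-x_i\|\le\frac r{\sqrt{k_i}}\sum_j\|x_{i,j}\|\le rF_i$, which gives the first bound. For the second, write $y_1\cdot y_2-x_1\cdot x_2=(y_1-x_1)\cdot y_2+x_1\cdot(y_2-x_2)$. The two terms have absolute value at most $r(1+r)F_1F_2$ and $rF_1F_2$. ∎

Each prediction model of [8] produces the sketch of a predicted frequency vector. If these vectors are fixed, then whether they are all close to the truth is not a random event. We can therefore split into cases before the hash functions are drawn.

**Theorem 3.2.** *Let $P_{i,j}=\mathtt{sk}(p_{i,j})$, where the real vectors $p_{i,j}$ do not depend on the hash functions. If the sketch is $(\epsilon/5,\delta)$-accurate, then tracking fails with probability at most $2\delta$.*

*Proof.* Put $\eta=\epsilon/5$ and $r=\theta\sqrt{(1+\eta)/(1-\eta)}$.

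*Case 1: some site has $\|f_{i,j}-p_{i,j}\|>r\|f_{i,j}\|/\sqrt{k_i}$.* Fix one such site and drop its subscripts. Apply (2) to the squared norms of $f-p$ and $f$. With probability at least $1-2\delta$,
$$|\mathtt{sk}(f)-\mathtt{sk}(p)|^2\ge(1-\eta)\|f-p\|^2>\frac{\theta^2}{k_i}(1+\eta)\|f\|^2\ge\frac{\theta^2}{k_i}|\mathtt{sk}(f)|^2.$$
The site then does not pass its test, so tracking does not fail.

*Case 2: there is no such site.* Let $p_i=\sum_jp_{i,j}$, so that $\hat s_i=\mathtt{sk}(p_i)$. By (1), Lemma 3.1 applies to the true and predicted vectors with $F_i=\|f_i\|$. Apply (2) once, to $p_1$ and $p_2$. With probability at least $1-\delta$,
$$|\langle\hat s_1,\hat s_2\rangle-f_1\cdot f_2|\le\eta\|p_1\|\|p_2\|+|p_1\cdot p_2-f_1\cdot f_2|\le\big((1+\eta)(1+r)^2-1\big)\|f_1\|\|f_2\|.$$
Finally, $(1+\eta)(1+r)^2\le\frac{(1+\eta)^2}{1-\eta}(1+\theta)^2\le(1+5\eta)(1+\theta)^2$, since $\eta\le1/3$. The error is thus at most $g_0\|f_1\|\|f_2\|$. ∎

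By Fact 2.1, $O(\epsilon^{-2}\log(1/\delta))$ counters suffice for either sketch type. The number of sites has disappeared from the failure probability, and so from the sketch size needed for a given confidence. The proof does not require the two streams to differ, so it also gives the self-join bound (Corollary 3.2 of [8]) under the same hypothesis.

### 3.2 Euclidean Sketch Products

One may instead read the sketch product as a true inner product. This is the case $d=1$, with a single accurate map $S$. For example, a matrix with $O(\epsilon^{-2}\log(1/\delta))$ independent random-sign coordinates, suitably scaled, preserves a fixed squared norm to within $1\pm\epsilon$ with probability at least $1-\delta/2$ [1]. Polarization then gives (2).

Under this reading, Lemma 3.1 can be applied after sketching, and no hypothesis on the predictions is needed. This is in essence the route of [9].

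**Theorem 3.3.** *If $d=1$ and the sketch is $(\epsilon,\delta)$-accurate, then tracking fails with probability at most $2(k_1+k_2)\delta$. The predicted sketches may be arbitrary and may depend on $S$.*

*Proof.* Call $S$ *good* if the following five inequalities hold, where $i=1,2$:
$$|Sf_1\cdot Sf_2-f_1\cdot f_2|\le\epsilon\|f_1\|\|f_2\|,\qquad \|Sf_i\|^2\le(1+\epsilon)\|f_i\|^2,\qquad \sum_j\|Sf_{i,j}\|^2\le(1+\epsilon)\|f_i\|^2.$$
Suppose that $S$ is good and all tests pass. Apply Lemma 3.1 with $x_{i,j}=Sf_{i,j}$, $y_{i,j}=P_{i,j}$, $r=\theta$ and $F_i=\sqrt{1+\epsilon}\,\|f_i\|$. The error is at most $\big(\epsilon+(1+\epsilon)((1+\theta)^2-1)\big)\|f_1\|\|f_2\|=g_0\|f_1\|\|f_2\|$.

By (1), goodness follows from $k_1+k_2+3$ instances of (2). Only three of these are distinct when $k_1=k_2=1$, so their number is always at most $2(k_1+k_2)$. ∎

## 4 Extensions

We give two ways to retain the median estimator when predictions depend on the hash functions.

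**Testing Every Row.** Replace $(*)$ by the requirement that
$$\|S_lf_{i,j}-(P_{i,j})_l\|\le\frac{\theta}{\sqrt{k_i}}\|S_lf_{i,j}\|\quad\text{for every row } l. \tag{$**$}$$
This test is stricter and may cause more messages; we do not analyze their number.

**Theorem 4.1.** *Use AGMS or Fast-AGMS sketches with $b\ge40/\epsilon^2$ and $d\ge8\ln(1/\delta)$. With probability at least $1-\delta$, every choice of predicted sketches satisfying $(**)$ gives error at most $g_0\|f_1\|\|f_2\|$.*

*Proof.* Standard deviation is subadditive. By Fact 2.1 and (1), the sum $\sum_j\|S_lf_{i,j}\|^2$ therefore has mean at most $\|f_i\|^2$ and standard deviation at most $\sqrt{2/b}\,\|f_i\|^2$. By Chebyshev's inequality, each of the five conditions for a good row fails with probability at most $1/20$. As in Fact 2.1, a majority of rows are then good with probability at least $1-\delta$. Each good row gives an answer within the bound, by the proof of Theorem 3.3, and hence so does the median. ∎

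**Keeping the Original Test.** Suppose there have been at most $N$ instants at which a message could be sent. In all three models of [8], a site's predicted vector is determined by the times of its last two messages. The tuple $(p_{i,j})$ thus lies in a fixed set of size at most $(N+1)^{2(k_1+k_2)}$. A union bound over this set, in the spirit of the computation-paths method of [4], turns Theorem 3.2 into the following statement.

**Corollary 4.2.** *For the unmodified protocol, with any of its three models and either sketch type, $b=O(\epsilon^{-2})$ and $d=O\big((k_1+k_2)\log(N+1)+\log(1/\delta)\big)$ suffice to make the probability of failure at most $\delta$.*

## 5 Limits of the Median Test

For arbitrary predicted sketches, the median test gives no guarantee with either sketch type. Let $d=2q-1\ge3$, $k_1=2$, and $f_2=e_0$, with stream 2 predicted exactly. Let the first site's prediction be off by $\lambda S_le_0$ in rows $1,\dots,q-1$, and the second site's in row $q$. Both sites measure deviation zero, but the answer tends to infinity with $\lambda$.

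The protocol can also produce harmful predictions by itself. In the *static model*, predictions start at zero, and a site that violates $(*)$ after an update resets its prediction to its current sketch.

**Theorem 5.1.** *Let $\theta=10^{-3}$ and $\epsilon\le10^{-4}$. Use the static model and Fast-AGMS sketches with fully random hash functions, odd $d\ge3$, and $b\ge100d$. Over a large enough domain there is a fixed stream, with $k_1=2$, $k_2=1$ and non-negative counts, after which the error exceeds $g(\epsilon,\theta)\|f_1\|\|f_2\|$ with probability greater than $1/2$.*

For $\delta=0.01$, the bound in [8] would allow probability only $0.06$. Larger constants in $b=\Theta(\epsilon^{-2})$ and $d=\Theta(\log(1/\delta))$ do not help, since $b\ge100d$ for small $\epsilon$.

*Proof.* Sites 1 and 2 observe stream 1, and site 3 observes stream 2. Put $\tau=\theta/\sqrt2$ and $q=(d+1)/2$. We use the bound $\|S_lx\|\le\|x\|_1$ throughout.

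*Stage 1.* Site $j\in\{1,2\}$ inserts $L$ copies of element $j$, and site 3 inserts $M$ copies of element $0$. All sketched norms are exact here, so messages occur at deterministic, arbitrarily large counts. Choose $L$ and $M$ to be such counts, large enough that there are integers $h\ge100$ and $m$ with
$$10.02h\le\tau L\le10.05h,\qquad 0.999\,\theta M\le\sqrt2\,m\le\theta M.$$
From now on, $f_{1,j}$ will differ from $Le_j$ by at most $20h<0.0015L$ in $\ell_1$ norm. At sites 1 and 2, the right side of $(*)$ therefore stays in $[10h,\,10.07h]$.

*Stage 2.* Site $j\in\{1,2\}$ inserts $6h$ copies of $0$, which causes no message. It then runs through its own list of $n$ fresh elements $v$, inserting $5h$ copies of each and then deleting them. Let
$$A(v)=\{l:S_le_v=S_le_0\}.$$
Until a message is sent, the deviation is $6he_0+ye_v$ with $0\le y\le5h$. Its norm in row $l$ is $6h+y$ if $l\in A(v)$, and at most $\sqrt{61}\,h<10h$ otherwise.

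The first message is therefore caused by the first element $v_j$ with $|A(v_j)|\ge q$. It occurs at a count $y_j$ with $4h<y_j\le4.07h+1\le4.1h$, and the predicted vector becomes
$$p_{1,j}=Le_j+6he_0+y_je_{v_j}.$$
For the rest of the stage the deviation has $\ell_1$ norm at most $9.1h$, so there are no further messages.

*Stage 3.* Site $j\in\{1,2\}$ inserts $14h$ more copies of $0$. The deviation is $ze_0-y_je_{v_j}$ with $0\le z\le14h$. On the majority $A(v_j)$ of rows its norm is $|z-y_j|<10h$, so the site stays silent.

Site 3 inserts $m$ copies each of $1$ and $2$. If $0,1,2$ occupy distinct buckets in every row, its deviation is at most $\sqrt2\,m\le\theta M$ while its norm is at least $M$. It too stays silent.

*Probabilities.* The sets $A(v)$ are independent, and each contains every row independently with probability $1/(2b)$. We exclude four events.

- Some $v_j$ does not exist. For large $n$, this has probability at most $0.02$.
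- Some $|A(v_j)|$ exceeds $q$. Exposing rows up to the $q$-th member bounds this probability by $2\cdot d/(2b)\le0.01$.
- The two sets have size $q$ and coincide. Given their sizes they are independent and uniform, so this has probability at most $1/\binom dq\le1/3$.
- Two of $0,1,2$ share a bucket in some row. This has probability at most $3d/b\le0.03$.

With probability greater than $1/2$, none of these occurs. At least $q$ rows then lie outside $A(v_1)\cap A(v_2)$.

*The error.* We have $S_le_v\cdot S_le_0\le0$ for $l\notin A(v)$. In each of these $q$ rows, the answer is therefore
$$S_l(p_{1,1}+p_{1,2})\cdot S_l(Me_0)\le(12h+4.1h)M.$$
The median is thus at most $16.1hM$. The true vectors are $f_1=L(e_1+e_2)+40he_0$ and $f_2=Me_0+m(e_1+e_2)$. They satisfy $f_1\cdot f_2=40hM+2Lm$ and $\|f_1\|\|f_2\|\le1.001\sqrt2\,LM$. The error is at least
$$23.9hM+2Lm\ge(1.189+0.999)\,\theta\sqrt2\,LM\ge2.18\,\theta\,\|f_1\|\|f_2\|,$$
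whereas $g(\epsilon,\theta)<2.11\,\theta$. ∎

This stream uses deletions, and its length is exponential in $d$. We make no corresponding claim for insertion-only streams, or for the static model with dense AGMS rows.

## 6 Conclusions

For predictions independent of the hash functions, the join-tracking bound follows from one perturbation lemma and at most two sketch estimates, whatever the number of sites. The same lemma handles arbitrary predictions under a Euclidean or row-by-row test. With the median test and hash-dependent predictions, the bound can fail at the stated sketch size; for the original prediction models, additional rows restore it.
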